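\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Lifting Covering Maps with One Formula:\\ A Short Proof of Universality for Extension-Projection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much topology is needed to turn a covering map into a coordinate projection? One dimension count is enough. Puthawala, Lassas, Dokmani\'c, Pankka and de Hoop showed that a local diffeomorphism between compact $n$-manifolds lifts to an embedding with $2n+1$ extra coordinates, with the fibers over the vertices of a fine triangulation placed at integer heights. We give such a lift by a formula involving two polynomials and a generic matrix. The proof takes half a page and uses no triangulation, gluing or embedding theorem. It works for any finite set of fibers and with the optimal number $n+1$ of extra coordinates. We deduce the accompanying universality and inversion theorem for networks $T\circ p\circ E$. One conclusion of that theorem, the bound on inverse derivatives, is false under the original hypotheses. We give a counterexample, and we prove the bound when the injective networks approximate embeddings in $C^1$.
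\end{abstract}

\section{Introduction}

An injective network preserves the topology of the manifold on which it acts. Many maps of interest, such as quotients by a finite symmetry, change this topology while remaining invertible near each point. Puthawala, Lassas, Dokmani\'c, Pankka and de Hoop \cite{PLDPH} proposed to learn such maps by following an injective network with a coordinate projection.

Their main result comes in two steps. The Covering Map Decomposition \cite[Theorem 2]{PLDPH} writes a local diffeomorphism as an embedding followed by a projection, and places chosen fibers at known positions. The approximation theorem \cite[Theorem 3]{PLDPH} then replaces the embedding by a network and reads off multivalued inverses from those positions. Most of the work is in the first step. Here we replace that step by a formula and then revisit the second.

\subsection{Network Description}

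Let $\cM_1\subset\R^{m_1}$ and $\cM_2\subset\R^{m_2}$ be smooth compact $n$-manifolds without boundary. The \emph{extension-projection networks} of \cite{PLDPH} are the maps
\begin{equation}\label{eq:network}
T\circ p\circ E,\qquad T\in\cT,\quad E\in\cE.
\end{equation}
Here $\cE$ is a family of $C^1$ embeddings $\cM_1\to\R^{m_2}\times\R^k$, the map $p\colon\R^{m_2}\times\R^k\to\R^{m_2}$ drops the last $k$ coordinates, and $\cT$ is a family of $C^1$ diffeomorphisms of $\R^{m_2}$. The results of \cite{PLDPH} take $k=2n+1$.

\subsection{Comparison to Prior Work}

\subsubsection{The Simplicial Construction}

The proof in \cite{PLDPH} triangulates $\cM_2$ finely and separates the sheets over each simplex. It interpolates heights in barycentric coordinates and checks that they agree across faces. It then removes self-intersections using bump functions and Whitney's embedding of $\cM_1$ in $\R^{2n}$. A subdivision lemma is needed to make prescribed points into vertices. We keep from that proof the idea of combining a height function with a second term that has been cut off. We use none of its lemmas.

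\subsubsection{Projected Embeddings}

The closest topological result is Hansen's theorem \cite{Hansen} that a covering of $n$-manifolds lifts to an embedding with $n+1$ extra coordinates; see \cite[Section 1.1]{AM} for this statement and its context. Thus the number $n+1$ is not new. The decomposition in \cite{PLDPH} asks in addition for prescribed fibers, and we know of no other published proof of that form of it. One could quote Hansen's or Whitney's theorem and then repair the fibers, but this leaves the general position argument inside the citation and adds a second step. Our proof does both jobs in one count.

\subsubsection{Generic Linear Maps}

Excluding bad linear maps by counting dimensions is the classical device behind the weak Whitney embedding theorem \cite[Chapter 6]{Lee}. It underlies the almost-everywhere embedding theorems of \cite{SYC}, and it was applied to injective networks in \cite{PKLDH}. We need less of it than Whitney's theorem does. There are no tangent directions to avoid and there is no induction on dimension, and only points in a common fiber must be separated.

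\subsection{Our Contribution}

Theorem \ref{thm:lift} contains \cite[Theorem 2]{PLDPH} in full. Its proof rests on two observations. First, the height function matters at only finitely many points, so a Lagrange polynomial will do. Second, a cutoff pulled back from $\cM_2$ is constant on fibers, so it divides out of the equation for a self-intersection. What is left is a linear equation for a matrix.

Theorem \ref{thm:approx} derives the consequences for networks. Here we must depart from \cite[Theorem 3]{PLDPH}, which is false as stated (Theorem \ref{thm:counter}). Under its original hypotheses we prove all of its conclusions except the bound on inverse derivatives. If $\cE$ approximates embeddings in $C^1$, we prove all of them, and we then need neither the condition $m_2\ge 3n+1$ nor any approximation property of $\cT$.

\section{Theoretical development}

Throughout, $g\colon\cM_1\to\cM_2$ is a smooth surjective local diffeomorphism and $Y\subset\cM_2$ is finite and nonempty. The fibers of $g$ are discrete and compact, hence finite. We number those over $Y$ in any way:
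\[
g^{-1}(y)=\{a_{y,1},\dots,a_{y,d_y}\},\qquad X:=g^{-1}(Y).
\]
When $\cM_2$ is connected, each $d_y$ equals the degree $d$ of $g$, that is, its number of sheets. We write $e_1=(1,0,\dots,0)\in\R^k$. Further notation and the textbook facts that we use are collected in Appendix \ref{app:terms}.

\subsection{Covering maps as projections}

Define polynomials on $\R^{m_1}$ and $\R^{m_2}$ by
\[
\lambda(x)=\sum_{y\in Y}\sum_{j=1}^{d_y}\; j\prod_{b\in X\setminus\{a_{y,j}\}}\frac{|x-b|^2}{|a_{y,j}-b|^2},
\qquad
\rho(z)=\prod_{y\in Y}|z-y|^2 .
\]
Then $\lambda(a_{y,j})=j$, and $\rho$ vanishes exactly on $Y$.

\begin{theorem}[Explicit Covering Map Decomposition]\label{thm:lift}
Let $k\ge n+1$. For almost every matrix $A\in\R^{k\times m_1}$, the map
\begin{equation}\label{eq:lift}
h(x)=\bigl(\,g(x),\ \lambda(x)e_1+\rho(g(x))\,Ax\,\bigr)
\end{equation}
is a smooth embedding $\cM_1\to\cM_2\times\R^k$. It satisfies $g=p\circ h$, the restriction $p\colon h(\cM_1)\to\cM_2$ is a covering map, and $h(a_{y,j})=(y,je_1)$. In particular,
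\begin{equation}\label{eq:fiber}
p^{-1}(y)\cap h(\cM_1)=\{y\}\times\{1,\dots,d_y\}\times\{0\}^{k-1}\qquad\text{for all }y\in Y.
\end{equation}
\end{theorem}

We prove Theorem \ref{thm:lift} in Appendix \ref{app:lift}. To obtain \cite[Theorem 2]{PLDPH}, take $k=2n+1$ and let $Y$ be the vertex set of the given triangulation, which need not be fine.\footnote{The statement in \cite{PLDPH} prints the heights as $\{0,1,\dots,d\}$. A fiber has $d$ points, and both the proof and the application there use $\{1,\dots,d\}$, as in \eqref{eq:fiber}.}

As is well known, $k=n$ is not enough in general. The Borsuk--Ulam theorem says that every continuous map $S^n\to\R^n$ identifies two antipodal points, so the covering $S^n\to\R P^n$ has no injective lift to $\R P^n\times\R^n$.

\subsection{Bistable approximation and inversion}

The following notion is from \cite[Definition 1]{PLDPH}. We write $P$ for the nearest point projection onto $\cM_2$.

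\begin{definition}[Bistable approximation]
A sequence of $C^1$ maps $f_i\colon\cM_1\to\R^{m_2}$ approximates $g$ \emph{bistably} if, for some $L$ independent of $i$ and $x$,
\begin{itemize}
\item[(B1)] $f_i\to g$ uniformly;
\item[(B2)] $\norm{Df_i(x)}\le L$;
\item[(B3)] $D(P\circ f_i)(x)\colon T_x\cM_1\to T_{P(f_i(x))}\cM_2$ has an inverse of norm at most $L$.
\end{itemize}
Bistable approximation of a smooth embedding $H$ is defined in the same way, with $H(\cM_1)$ in place of $\cM_2$. The family $\cT$ approximates a diffeomorphism $S$ bistably if, on each closed ball, $S$ is a uniform limit of maps $T_i\in\cT$ with $DT_i$ and $(DT_i)^{-1}$ uniformly bounded.\footnote{One has to work on compact sets here. With uniform bounds on all of $\R^{m_2}$ every limit would be Lipschitz, and no family could approximate all diffeomorphisms.}
\end{definition}

For a network $f_i=T_i\circ p\circ E_i$, the approximate preimage of $Y$ is
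\[
X_i=\bigcup_{y\in Y}\ \bigcup_{j=1}^{d_y}\ \operatorname*{argmin}_{x\in\cM_1}\ \bigl|E_i(x)-(T_i^{-1}(y),je_1)\bigr| .
\]
In case of ties one may keep all the minimizers or any one of them. We say that the sequence \emph{recovers the fibers} if $X_i\to g^{-1}(Y)$ in Hausdorff distance.

\begin{theorem}[Approximation and Inversion of Local Diffeomorphisms]\label{thm:approx}
Let $k\ge n+1$.
\begin{enumerate}
\item[(a)] Suppose that every smooth embedding $\cM_1\to\R^{m_2+k}$ is a $C^1$ limit of members of $\cE$, and that $\cT$ is nonempty. Then some sequence of networks \eqref{eq:network} converges to $g$ in $C^1$, approximates $g$ bistably, and recovers the fibers.
\item[(b)] Suppose that $\cE$ approximates every such embedding bistably, and that $\cT$ approximates the identity bistably. Then some sequence of networks \eqref{eq:network} satisfies (B1) and (B2) and recovers the fibers.
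\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:approx} in Appendix \ref{app:approx}. The hypotheses of \cite[Theorem 3]{PLDPH} imply those of part (b), and that theorem claims (B3) as well. Its proof assumes that bistability survives composition with $p$ and $T_i$. However, a bistable approximation of $h$ may have a large derivative in a direction normal to $h(\cM_1)$, and after projection this can cancel the tangential part. No other choice of sequence repairs this in general.

\begin{theorem}[Bistable Factors Do Not Suffice]\label{thm:counter}
Let $n=1$, $m_2=3n+1=4$ and $k=2n+1=3$. Let $\cM_1=S^1$, parametrized by the angle $t$, let $\cM_2=S^1\times\{0\}^2$, and let $g(t)=(\cos 2t,\sin 2t,0,0)$. There are families $\cE$ and $\cT$ that approximate bistably every smooth embedding $S^1\to\R^7$ and every $C^1$ diffeomorphism of $\R^4$, respectively, such that no sequence of networks \eqref{eq:network} approximates $g$ bistably.
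\end{theorem}

We prove Theorem \ref{thm:counter} in Appendix \ref{app:counter}. It explains the change of hypothesis and plays no part in the other two proofs.

\section{Applications and Implications}

\subsection{Networks That Approximate in $C^1$}

The hypothesis of Theorem \ref{thm:approx}(a) holds for familiar networks. Those with one hidden $\tanh$ layer are dense in $C^1$ on compact sets \cite[Theorem 3]{Hornik}. A smooth embedding of $\cM_1$ extends to a smooth map on $\R^{m_1}$, and every map $C^1$-close to it is again an embedding of $\cM_1$. We may therefore take $\cE$ to consist of the $\tanh$ networks that embed $\cM_1$, and take $\cT=\{\id\}$. In particular, the final bijective network in \eqref{eq:network} can be omitted.

\subsection{Recovery of Orbits}

Suppose, as in \cite[Section 3.1]{PLDPH}, that the fibers of $g$ are the orbits of a finite group. The proof of Theorem \ref{thm:approx} shows that the minimizers with index $(y,j)$ converge to $a_{y,j}$. Each orbit over $Y$ is thus recovered point by point, in any order fixed in advance.

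\section{Conclusion}

The covering map decomposition follows from formula \eqref{eq:lift} and one dimension count. Approximating that formula gives uniform approximation, forward stability and recovery of fibers for extension-projection networks. Inverse stability follows when the approximation is in $C^1$, and can fail when the factors are only bistable.

\appendix

\section{Definition of Terms}\label{app:terms}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_\infty$ for the supremum norm, and $B(y,r)$ for an open ball. Convergence in $C^1$ means uniform convergence of maps and of their first derivatives. An immersion is a map whose derivative is everywhere injective. An embedding is an immersion that is a homeomorphism onto its image, so on a compact manifold every injective immersion is an embedding.

We use three textbook facts. Theorem \ref{thm:lift} needs only the first.
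\begin{itemize}
\item[(F1)] A smooth map into $\R^N$ from a manifold of dimension less than $N$ has image of measure zero \cite[Corollary 6.11]{Lee}.
\item[(F2)] For compact $\cM$, the smooth maps are dense in $C^1(\cM,\R^N)$ and the embeddings form an open subset \cite[Chapter 2, Sections 1--2]{Hirsch}.
\item[(F3)] The nearest point projection onto a compact smooth submanifold of $\R^N$ is defined and smooth near it, and is constant on short normal segments. This is the tubular neighborhood theorem \cite[Chapter 6]{Lee}.
\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lift}}\label{app:lift}

\begin{proof}
For every $A$ we have $p\circ h=g$. Hence $h$ is an immersion, and it can only identify points in the same fiber of $g$. Over $Y$ the factor $\rho$ vanishes, so $h(a_{y,j})=(y,je_1)$. This gives \eqref{eq:fiber} and shows that $h$ is injective on these fibers.

Now consider the other fibers. Cover $\cM_1$ by finitely many open sets on which $g$ has a smooth inverse. Two distinct points over $z\in\cM_2\setminus Y$ are then $s(z)$ and $\tilde s(z)$ for two of these inverses, and they differ in some coordinate $r$. Fix one of the finitely many triples $(s,\tilde s,r)$. Let $U\subset\cM_2\setminus Y$ be the open set on which $s$ and $\tilde s$ are both defined and have different $r$-th coordinates. For $z\in U$, the equation $h(s(z))=h(\tilde s(z))$ reads
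\begin{equation}\label{eq:collision}
A\bigl(s(z)-\tilde s(z)\bigr)=\frac{\lambda(\tilde s(z))-\lambda(s(z))}{\rho(z)}\,e_1 .
\end{equation}
The coefficient of the $r$-th column of $A$ in \eqref{eq:collision} is nonzero, so we can solve for this column as a smooth function of $z$ and the other columns. The matrices that satisfy \eqref{eq:collision} for some $z\in U$ are therefore the image of a smooth map
\[
U\times\R^{k(m_1-1)}\longrightarrow\R^{km_1}.
\]
Since $n<k$, the domain has smaller dimension than the target, and the image has measure zero by (F1). For $A$ outside these finitely many null sets, $h$ is an injective immersion and hence an embedding.

Finally, $p|_{h(\cM_1)}=g\circ h^{-1}$ is a covering map because $g$ is one. To see the latter, take $z\in\cM_2$ and disjoint open neighborhoods $V_j$ of its preimages on each of which $g$ is injective. Then $\bigcap_j g(V_j)\setminus g\bigl(\cM_1\setminus\bigcup_jV_j\bigr)$ is an evenly covered open neighborhood of $z$.
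\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

In both parts, recovery of the fibers comes from the following lemma.

\begin{lemma}[Convergence of Minimizers]\label{lem:min}
Let $H\colon\cM_1\to\R^N$ be an embedding. Suppose that continuous maps $E_i$ converge uniformly to $H$ and that $z_i\to H(a)$. If $x_i$ minimizes $|E_i(x)-z_i|$ over $\cM_1$, then $x_i\to a$, uniformly over the choice of minimizers.
\end{lemma}

\begin{proof}
Since $|E_i(x_i)-z_i|\le|E_i(a)-z_i|$, the triangle inequality gives
\[
|H(x_i)-H(a)|\le 2\norm{E_i-H}_\infty+2|z_i-H(a)|\to0 .
\]
The claim follows because $H^{-1}$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $h$ be an embedding given by Theorem \ref{thm:lift}. We discard finitely many terms of a sequence whenever needed.

(a) Fix any $T\in\cT$, and put $T_i=T$ and $H=(T^{-1}\times\id)\circ h$. By (F2), the $C^1$ embedding $H$ is a $C^1$ limit of smooth embeddings, and hence of maps $E_i\in\cE$. By the chain rule and (F3),
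\[
f_i=T\circ p\circ E_i\to T\circ p\circ H=g
\qquad\text{and}\qquad
P\circ f_i\to P\circ g=g,
\]
both in $C^1$. The first limit gives (B1) and (B2). Let $c>0$ be the minimum of $|Dg(x)v|$ over all unit tangent vectors $v$ of $\cM_1$. The second limit gives $|D(P\circ f_i)(x)v|\ge c|v|/2$ for large $i$. Both tangent spaces have dimension $n$, so this is (B3). As $H(a_{y,j})=(T^{-1}(y),je_1)$, Lemma \ref{lem:min} shows that the minimizers with index $(y,j)$ converge to $a_{y,j}$. There are finitely many indices, so the fibers are recovered.

(b) Let $K$ be a closed ball containing all points within distance $1$ of $\cM_2$. Choose $E_i\to h$ bistably, and $T_i\to\id$ bistably on $K$. For large $i$ we have $p(E_i(\cM_1))\subset K$, and so
\[
\norm{f_i-g}_\infty\le\sup_K|T_i-\id|+\norm{E_i-h}_\infty,
\qquad
\norm{Df_i(x)}\le\norm{DE_i(x)}\,\sup_K\norm{DT_i} .
\]
These estimates give (B1) and (B2).

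By Lemma \ref{lem:min} with $H=h$, it remains to show that $T_i^{-1}(y)\to y$ for $y\in Y$. Let $0<r\le1$, and take $i$ so large that $|T_i-\id|<r/2$ on $K$. The connected set $T_i^{-1}(B(y,r/2))$ then contains $y$ and misses the sphere $|z-y|=r$. It therefore lies in $B(y,r)$, and in particular $|T_i^{-1}(y)-y|<r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}

We arrange that each $p\circ E$ either has a critical point or stretches by an amount that no $T$ can match. The second alternative uses the numbers $N_j=2^{j^2}$, with even $j$ for $\cE$ and odd $j$ for $\cT$. We first define the families, then check that they are approximators, and finally rule out a bistable sequence.

\begin{proof}
(1) \emph{The families.} Let $\cE$ consist of the smooth embeddings $E\colon S^1\to\R^4\times\R^3$ for which $u=p\circ E$ satisfies one of the following:
\begin{itemize}
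\item[(i)] $u'(t)=0$ for some $t$;
\item[(ii)] for some even $q\ge2$, we have $|u(0)-u(\pi)|>1/q$ and $N_q\le\norm{u'}_\infty\le2N_q$.
\end{itemize}
Let $\cT$ consist of the maps $W^{-1}\circ S$ such that, for some odd $l\ge1$,
\begin{itemize}
\item $S$ is a $C^1$ diffeomorphism of $\R^4$ with $|v|/l\le|D(S^{-1})(z)v|\le l|v|$ for all $v$ and all $|z|\le3$;
\item $W(z)=(\omega(z_1),z_2,z_3,z_4)$, where $\omega$ is smooth, $|\omega(s)-s|\le1$ for all $s$, and $1\le\omega'\le N_l=\omega'(0)$.
\end{itemize}

(2) \emph{$\cT$ approximates every diffeomorphism.} Any $C^1$ diffeomorphism $S$ satisfies the first condition for some odd $l$. For small $\delta>0$, the function $\omega(s)=s+(N_l-1)\delta\arctan(s/\delta)$ satisfies the second. As $\delta\to0$, the maps $T=W^{-1}\circ S$ converge to $S$ uniformly on $\R^4$. At every point they satisfy $\norm{DT}\le\norm{DS}$ and $\norm{(DT)^{-1}}\le N_l\norm{(DS)^{-1}}$.

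(3) \emph{$\cE$ approximates every embedding.} Let $H=(\gamma,w)\colon S^1\to\R^4\times\R^3$ be a smooth embedding, and let $Q$ be the nearest point projection onto its image. Fix a smooth function $\beta$ supported in $[-1,1]$ with $|\beta'|\le1=\beta'(0)$. Given $t_0$ and a vector $\nu\perp H'(t_0)$, put
\[
E_\delta(t)=H(t)+\delta\,\beta\Bigl(\frac{t-t_0}{\delta}\Bigr)\nu,\qquad |t-t_0|\le\pi .
\]
As $\delta\to0$, we have $E_\delta\to H$ uniformly with bounded derivatives. Moreover,
\[
(Q\circ E_\delta)'(t)=DQ(E_\delta(t))H'(t)+\beta'\Bigl(\frac{t-t_0}{\delta}\Bigr)DQ(E_\delta(t))\nu .
\]
The first term tends uniformly to $H'(t)$, since $Q\circ H=H$. The second tends uniformly to $0$, since it vanishes for $|t-t_0|>\delta$ and $DQ(H(t_0))\nu=0$ by (F3). Thus $Q\circ E_\delta\to H$ in $C^1$, and the approximation is bistable. For small $\delta$ the map $Q\circ E_\delta$ is an embedding by (F2), and hence so is $E_\delta$.

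It remains to choose $t_0$ and $\nu$ so that $E_\delta\in\cE$. If $w'(t_0)\ne0$ for some $t_0$, take
\[
\nu=\Bigl(-\gamma'(t_0),\ \frac{|\gamma'(t_0)|^2}{|w'(t_0)|^2}\,w'(t_0)\Bigr).
\]
This vector is orthogonal to $H'(t_0)$, and (i) holds at $t_0$. Otherwise $w$ is constant and $\gamma$ is injective. Choose an even $q$ with $1/q<|\gamma(0)-\gamma(\pi)|$ and $N_q\ge\norm{\gamma'}_\infty$. Take any $t_0$ and any $\nu\in\R^4\times\{0\}$ of length $N_q$ orthogonal to $H'(t_0)$. Then (ii) holds for small $\delta$.

(4) \emph{There is no bistable sequence.} Let $f=W^{-1}\circ S\circ u$ be a network with $\norm{f-g}_\infty<\epsilon\le1/2$ that satisfies (B2) and (B3) with constant $L$. We bound $\epsilon$ from below in terms of $L$. By (B3) the derivative $u'$ never vanishes, so (ii) holds for some even $q$. Also $u=S^{-1}\circ W\circ f$ and $|W\circ f|\le3$.

Let $\xi$ and $\eta$ be the first two coordinates of $f$. Since $\xi(0)>0>\xi(\pi/2)$, there is a $t_*$ with $\xi(t_*)=0$, and then $|\eta(t_*)|>1/2$. Here $P(z)=(z_1,z_2,0,0)/|(z_1,z_2)|$, so (B3) gives
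\[
\frac1L\le|(P\circ f)'(t_*)|=\frac{|\xi'(t_*)|}{|\eta(t_*)|}\le2|\xi'(t_*)| .
\]
Hence $|(W\circ f)'(t_*)|\ge N_l/(2L)$, while (B2) gives $|(W\circ f)'|\le N_lL$ everywhere. It follows that
\[
\frac{N_l}{2lL}\le\norm{u'}_\infty\le lLN_l .
\]
Comparing with (ii), we see that both $N_q/N_l$ and $N_l/N_q$ are at most $4lL$. Since $q\ne l$,
\[
2^{q+l}\le2^{|q^2-l^2|}\le4lL ,
\]
which bounds $q$ and $l$ in terms of $L$ alone. Finally, $g(0)=g(\pi)$, and so
\[
\frac1q<|u(0)-u(\pi)|\le lN_l\,|f(0)-f(\pi)|\le2lN_l\,\epsilon .
\]
Thus $\epsilon$ cannot tend to $0$ while $L$ stays fixed.
\end{proof}

\end{document}
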